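# Constant-free error certificates for strongly monotone variational inequalities: algorithms and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive methods solve a strongly monotone, boundedly Lipschitz continuous variational inequality $VI(C,F)$ without knowing the monotonicity coefficient $\eta$ or a Lipschitz constant $L$. Their error estimates still contain these constants. We study methods that must stop within $\varepsilon$ of the solution without knowing either constant. We count evaluations of $F$ in exact arithmetic and put $\kappa=L/\eta$.

In $\mathbb R^n$, a test along one random direction gives failure probability at most $\delta$ with $O(\kappa\ln(2n\kappa/\delta)+\kappa\ln(1+R/\varepsilon))$ evaluations, where $R$ is the initial distance. For $C=\mathbb R^n$, $\delta\le1/5$, $\kappa\ge12$ and large $n\ge\kappa^{100}$, the term $\kappa\ln n$ is necessary. If no failure is allowed, the worst-case cost on $C=\mathbb R^n$ is $(1+o(1))n$ for fixed $\kappa\ge2$ and $R/\varepsilon$. On the $\ell_1$ ball, the deterministic cost is $\Theta(\kappa\varepsilon^{-2}\ln^2n)$ for $\kappa\ge4$, small $\varepsilon$ and $n\ge(\kappa/\varepsilon)^{100}$. In a separable Hilbert space, with $\delta<1/2$, all problems on $C$ can be certified to every accuracy if and only if $C$ is boundedly compact.

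**MSC:** 47J20; 65K15; 65G20; 90C60

**Keywords:** Variational inequalities; Self-adaptive methods; A posteriori error estimates; Stopping rules; Oracle complexity

## 1 Introduction

Consider a closed convex subset $C$, with more than one point, of a real Hilbert space $\mathcal H$, and an operator $F:C\to\mathcal H$. The problem $VI(C,F)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in C. \tag{1.1}$$

Write $\mathcal F(C)$ for the operators that are Lipschitz continuous on bounded subsets of $C$ and satisfy $\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2$ for some $\eta>0$. For these operators (1.1) has exactly one solution [5].

He, Liu and Gibali [4] solved (1.1) by a gradient projection method that needs neither $\eta$ nor a Lipschitz constant. Later self-adaptive methods cover monotone operators, often with rates for a residual or a gap [7, 9, 12, 14, 19]. However, the a posteriori estimate of [4, Theorem 3.4], like the classical one of Pang [13], contains the very constants that the method avoids. The method converges, but its user cannot tell when $\|x_k-x^*\|\le\varepsilon$.

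A small residual does not settle the matter. For example, the operator $F(x,y)=(x,\gamma(y-1))^\top$ on $\mathbb R^2$ has residual $\gamma$ and error $1$ at the origin, for every $\gamma>0$.

We ask whether a guaranteed stopping rule can do without the constants, and what it costs. A *method* knows $C$ and $\varepsilon$, evaluates $F$ at points of $C$, and may use randomness. It either runs forever or stops and returns a point. Arithmetic is exact, all rules are measurable, and only evaluations of $F$ are counted.

**Definition 1.1** A method is *$\delta$-sound* if, for every $F\in\mathcal F(C)$, it returns a point farther than $\varepsilon$ from $x^*$ with probability at most $\delta$. It is *sound* if it is $0$-sound.

Soundness is required on the whole class, while the cost may depend on the unknown condition number $\kappa$ of the given problem. Our results are as follows.

1. In $\mathbb R^n$, a $\delta$-sound method needs only $O(\kappa\ln(2n\kappa/\delta))$ evaluations beyond the usual $O(\kappa\ln(1+R/\varepsilon))$ (Theorem 3.3). For $C=\mathbb R^n$, $\delta\le1/5$, $\kappa\ge12$ and large $n\ge\kappa^{100}$, order $\kappa\ln n$ is necessary even when the starting point is already accurate (Theorem 4.1).
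2. A deterministic sound method needs $(1+o(1))n$ evaluations for fixed $\kappa$ and $R/\varepsilon$ (Theorem 3.5). On $C=\mathbb R^n$, every sound method needs $n+1$ for some problem with $\kappa\le2$ (Theorem 4.2).
3. On subsets of the $\ell_1$ ball, such as the simplex, the deterministic cost is polylogarithmic in $n$ (Theorem 3.6). For the ball itself, with $\kappa\ge4$, small $\varepsilon$ and $n\ge(\kappa/\varepsilon)^{100}$, its exact order is $\kappa\varepsilon^{-2}\ln^2n$ (Theorem 4.3).
4. In a separable Hilbert space, with $\delta<1/2$, certification to every accuracy is possible exactly when weak and strong convergence in $C$ agree at $x^*$, apart from runs that hit $x^*$ exactly (Theorems 3.7 and 4.4).

The closest earlier work concerns linear problems. Random vectors give probabilistic bounds on extreme eigenvalues and condition numbers [2, 6], and random dual problems give constant-free error estimators for linear equations [16]. Our first algorithm takes the random projection from this work. It replaces the dual problem by two perturbed variational inequalities, whose inexact solution is controlled by computable residuals. Logarithmic lower bounds from a hidden direction are known for symmetric eigenvalue problems [15].

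For variational inequalities, localization by cutting planes is classical [8], but volume arguments cost at least order $n$ evaluations per digit of accuracy. The certificates of [10] bound a gap, and interval methods [1] use more than point values. To our knowledge, the results listed above are new.

Section 2 collects the tools. Section 3 presents and analyzes the algorithms, Sect. 4 proves the lower bounds, and Sect. 5 concludes.

## 2 Preliminaries

We write $P_C$ for the metric projection, $N_C(x)$ for the normal cone, $B(x,r)$ for a closed ball and $\rightharpoonup$ for weak convergence. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

A *cut* is a pair $(x,g)$ with $x\in C$ and $g\in F(x)+N_C(x)$. In particular $(x^*,0)$ is a cut. Since $F+N_C$ is strongly monotone, any cuts $(x,g)$ and $(x',g')$ satisfy

$$\langle g,x^*-x\rangle\le0,\qquad \|x-x'\|\le\|g-g'\|/\eta. \tag{2.1}$$

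Our algorithms start from two distinct points $x_0,x_1\in C$. Put $R=\max_i\|x_i-x^*\|$, let $L$ be a Lipschitz constant of $F$ on $C\cap B(x^*,3R)$, and put $\kappa=L/\eta$. These numbers occur only in the analysis. The algorithms use

$$\lambda_0=\frac{\|x_1-x_0\|}{\|F(x_1)-F(x_0)\|}\in\Big[\frac1L,\frac1\eta\Big].$$

The following subroutine is Tseng's method with backtracking [17], applied to $F-w$.

**Procedure** $\mathrm{Solve}(w,z,N)$. Set $\lambda=\lambda_0$ and make $N$ trials. In each trial compute

$$y=P_C\big(z-\lambda(F(z)-w)\big),\qquad g=w+F(y)-F(z)+(z-y)/\lambda.$$

If $\lambda\|F(y)-F(z)\|\le\frac12\|y-z\|$, accept the trial and replace $z$ by $P_C(z-\lambda(g-w))$. Otherwise halve $\lambda$. Return the pair $(y,g)$ with the smallest $\|g-w\|$.

Each such pair is a cut, and the procedure uses at most $2N$ evaluations.

**Lemma 2.1** *Suppose that $\omega:=9\kappa e^{-N/(16\kappa)}\le1$. Let $(\bar x,\bar g)=\mathrm{Solve}(0,x_0,N)$ and $r=\|\bar g\|$. Then $r\le\omega\eta R$. If $\|w\|+r\le\eta R$, then $(x,g)=\mathrm{Solve}(w,\bar x,N)$ satisfies $\|g-w\|\le\omega(\|w\|+r)$.*

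*Proof* Let $x_w$ solve $VI(C,F-w)$. Suppose that $\|x_w-x^*\|\le R$ and that the run starts at distance $D\le R$ from $x_w$. In an accepted trial,

$$\begin{aligned}\|z-\lambda(g-w)-x_w\|^2&=\|z-x_w\|^2-2\lambda\langle g-w,y-x_w\rangle-\|z-y\|^2+\lambda^2\|F(y)-F(z)\|^2\\&\le\|z-x_w\|^2-2\lambda\eta\|y-x_w\|^2-\tfrac34\|z-y\|^2\\&\le(1-\lambda\eta/2)\|z-x_w\|^2,\end{aligned}$$

where the last line uses $\lambda\eta\le1$. The middle line also gives

$$\|g-w\|\le\frac{3}{2\lambda}\|z-y\|\le\frac{\sqrt3}{\lambda}\|z-x_w\|.$$

Thus $z$ stays in $B(x_w,R)$. If $\lambda\le1/(2L)$, then $\|y-x_w\|\le\frac32R$, so $y\in B(x^*,3R)$ and the trial is accepted. Hence $\lambda\ge1/(4L)$ throughout, and at most $\log_2(4\kappa)\le2\kappa$ trials are rejected. Since $N\ge3\kappa$, some trial is accepted, and the last accepted one has

$$\|g-w\|\le7LD\,e^{-(N-3\kappa)/(16\kappa)}\le\omega\eta D.$$

For the first claim take $w=0$. For the second, (2.1) gives $\|x_w-x^*\|\le\|w\|/\eta$ and $D\le(\|w\|+r)/\eta$. $\square$

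Suppose that $r>0$. To *measure* a unit vector $a$ means to compute $(x_\pm,g_\pm)=\mathrm{Solve}(\pm ra,\bar x,N)$ and the numbers

$$\rho(a)=\max_\pm\frac{\|g_\pm\mp ra\|}{r},\qquad h(a)=\max_\pm\frac{\langle g_\pm,x_\pm-\bar x\rangle}{r}.$$

**Lemma 2.2** *Every $y$ with $\langle g_\pm,y-x_\pm\rangle\le0$, and in particular $y=x^*$, satisfies*

$$|\langle a,y-\bar x\rangle|\le h(a)+\rho(a)\|y-\bar x\|. \tag{2.2}$$

*If $\omega\le1/2$, then $\rho(a)\le2\omega$ and $h(a)\le6\omega R$.*

*Proof* We have $\langle g_\pm,y-\bar x\rangle\le rh(a)$. Replacing $g_\pm$ by $\pm ra$ gives (2.2). If $\omega\le1/2$, Lemma 2.1 gives $\rho(a)\le2\omega$. Then $\|g_\pm\|\le2r$, and (2.1) gives $\|x_\pm-\bar x\|\le3r/\eta\le3\omega R$. $\square$

The next two lemmas serve the lower bounds.

**Lemma 2.3** *Let $F\in\mathcal F(C)$ and let $K\subset C$ be bounded. Suppose that some $y\in C$ satisfies $\|y-x^*\|>2\varepsilon$ and $\inf_{x\in K}\langle F(x),x-y\rangle>0$. Then a $\delta$-sound method, run on $F$, stops with all its queries in $K$ with probability at most $2\delta$.*

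*Proof* As $F$ is bounded on $K$, the point $y$ has positive distance from $K$. Put $F'=F$ on $K$ and $F'(y)=0$. On $K\cup\{y\}$, this map is $\eta'$-strongly monotone and $L'$-Lipschitz for some $\eta',L'>0$. So $I-(\eta'/L'^2)F'$ is a strict contraction there.

By the Kirszbraun–Valentine theorem [18], it extends to a map $G$ on $\mathcal H$ with the same Lipschitz constant. Then $(L'^2/\eta')(I-G)$ extends $F'$, belongs to $\mathcal F(C)$ and has solution $y$. On the event in question the runs on $F$ and $F'$ coincide, and the output is wrong for at least one of them. $\square$

A method that happens to query $x^*$ can stop at once. The following family excludes this. For digits $\theta_j\in\{0,1\}$ put $p_k=\sum_{j=1}^k\theta_j4^{-j}$ and $\theta=\lim p_k\in[0,1/3]$. Define $\varphi_\theta(\theta)=0$ and

$$\varphi_\theta(p_k\pm4^{-k})=\pm4^{-k},\qquad k\ge0.$$

Interpolate linearly between consecutive nodes, and put $\varphi_\theta(\xi)=\xi$ for $|\xi|\ge1$. All slopes lie in $[3/4,3/2]$. For distinct $x^\circ,z\in C$ put

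$$F_\theta(x)=x-x^\circ+(\varphi_\theta(\xi)-\xi)(z-x^\circ),\qquad \xi=\frac{\langle x-x^\circ,z-x^\circ\rangle}{\|z-x^\circ\|^2}.$$

This operator has $\kappa\le2$ and solution $x^\circ+\theta(z-x^\circ)$.

**Lemma 2.4** *For every method there is a $\theta$ such that, almost surely, its run on $F_\theta$ never queries the solution.*

*Proof* For fixed $\xi$, the value $\varphi_\theta(\xi)$ is zero or is determined by finitely many digits. It therefore takes countably many values as $\theta$ varies. So, for a fixed random seed, only countably many queries are possible. Independent fair digits give $\theta$ a distribution without atoms, and Fubini's theorem finishes the proof. $\square$

Finally, we need two facts from compressed sensing.

**Theorem 2.5** ([3, Chaps. 4, 6, 9, 10]) *There are absolute constants $c_1\ge1$ and $c_2>0$ with the following properties.*

(i) *For $0<\varepsilon\le1$ there are $m\le c_1\varepsilon^{-2}\ln(2n)$ unit vectors $a_i\in\mathbb R^n$ such that*

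$$\|d\|\le c_1\sqrt n\,\max_i|\langle a_i,d\rangle|+\frac\varepsilon8\|d\|_1,\qquad\forall d\in\mathbb R^n.$$

(ii) *For $1\le k<p$, every subspace of $\mathbb R^p$ of codimension at most $k$ contains a vector $y$ with $\|y\|_1=1$ and $\|y\|\ge c_2\min\{1,\sqrt{\ln(p/k)/k}\}$.*

Part (i) is the robust null space estimate for a matrix of random signs, with its rows normalized. Part (ii) is the Garnaev–Gluskin bound on Gelfand widths.

## 3 The self-adaptive certified algorithms

Each algorithm works in rounds, with a budget $N$ that doubles from round to round. A round begins by computing $(\bar x,\bar g)=\mathrm{Solve}(0,x_0,N)$ and $r=\|\bar g\|$. Whenever a cut $(x,0)$ is found, the algorithm returns $x=x^*$. We may therefore assume that the vectors $g$ below are nonzero.

### 3.1 One random direction

Let $C\subset\mathbb R^n$ and $0<\delta<1$.

**Algorithm 3.1** (Randomized certificate)

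*Step 1.* Draw $a$ uniformly from the unit sphere and set $N=2$.

*Step 2.* Compute $\bar x$ and $r$, measure $a$, and set $\tau=\delta/(2N\sqrt n)$.

*Step 3.* If $\rho(a)\le\tau$ and $h(a)/\tau\le\varepsilon$, return $\bar x$. Otherwise double $N$ and go to Step 2.

**Remark 3.2** The algorithm uses only evaluations of $F$, projections and $O(1)$ stored vectors. The proof of (3.1) below needs only the first inequality in (2.1) and the independence of $\bar x$ from $a$. The test can therefore be attached to any solver that produces cuts, including that of [4].

**Theorem 3.3** *Let $F\in\mathcal F(C)$. With probability at least $1-\delta$, the a posteriori estimate*

$$\|\bar x-x^*\|\le h(a)/\tau \tag{3.1}$$

*holds in every round with $\rho(a)\le\tau$. In particular Algorithm 3.1 is $\delta$-sound. For every $a$, the number of evaluations before it stops is*

$$O\big(\kappa\ln(2n\kappa/\delta)+\kappa\ln(1+R/\varepsilon)\big).$$

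*Proof* In each round the vector $d=x^*-\bar x$ does not depend on $a$. A uniform unit vector satisfies $\Pr(|a_1|<s)\le s\sqrt n$. Hence $|\langle a,d\rangle|\ge2\tau\|d\|$ except with probability $\delta/N$, and these probabilities sum to at most $\delta$. Outside the exceptional events, (2.2) and $\rho(a)\le\tau$ give $2\tau\|d\|\le h(a)+\tau\|d\|$. This is (3.1).

By Lemma 2.2, the algorithm stops once $\omega\le\frac\tau6\min\{1,\varepsilon/R\}$. Since $Ne^{-N/(32\kappa)}\le32\kappa$, this holds for all $N$ above a threshold of the stated order. A round costs at most $6N$ evaluations, and the budgets double. $\square$

### 3.2 Certificates that never fail

Measuring all $n$ coordinate vectors would multiply the cost by $n$. To make the dimension enter additively, we collect cuts that span $\mathbb R^n$ at one evaluation each. We then solve a single perturbed problem to obtain the negative of their sum.

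Fix an integer $J\ge8$ and put $m_0=\lfloor n(2J+1)/(2J-7)\rfloor<2n$.

**Algorithm 3.4** (Deterministic certificate) Start with $N=\lceil n/J\rceil$.

*Step 1.* Compute $(\bar x,\bar g)$ and $r$. Set

$$K=N+n,\quad \sigma=K^{-J},\quad \mu=\lambda_0/K^2,\quad t=K\lambda_0r,\quad S=0,\quad m=0.$$

*Step 2.* While $\lambda_{\min}(S)<\sigma^2$ and $m<m_0$, take a unit eigenvector $u$ for $\lambda_{\min}(S)$ and compute

$$z=\bar x+\mu(\bar g-F(\bar x))+tu,\qquad x=P_Cz,\qquad g=F(x)+(z-x)/\mu.$$

Increase $m$ by one, set $\hat g_m=g/\|g\|$, and add $\hat g_m\hat g_m^\top$ to $S$.

*Step 3.* Set $w=-r\sum_{i\le m}\hat g_i$. Compute $(x',g')=\mathrm{Solve}(w,\bar x,N)$ and

$$E=\frac2\sigma\Big(2mt+\frac{\langle g',x'-\bar x\rangle}{r}\Big).$$

If $\lambda_{\min}(S)\ge\sigma^2$, $\|g'-w\|\le\sigma r/2$ and $E\le\varepsilon$, return $\bar x$. Otherwise double $N$ and go to Step 1.

**Theorem 3.5** *Algorithm 3.4 is sound for every $C\subset\mathbb R^n$. For each $\gamma>0$ there is a $J$ such that, for every $F\in\mathcal F(C)$, it stops after at most*

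$$(1+\gamma)n+O_\gamma\big(\kappa\ln(2n\kappa)+\kappa\ln(1+R/\varepsilon)\big)$$

*evaluations.*

*Proof* First we prove soundness. Since $\bar g-F(\bar x)\in N_C(\bar x)$, we have $P_C(z-tu)=\bar x$. So every pair $(x,g)$ in Step 2 is a cut with $\|x-\bar x\|\le t$. For $d=x^*-\bar x$, (2.1) gives $\langle\hat g_i,d\rangle\le t$. If the tests in Step 3 are passed, then

$$\sigma\|d\|\le\sum_i|\langle\hat g_i,d\rangle|\le2mt+\frac{\langle w,d\rangle}r\le2mt+\frac{\langle g',x'-\bar x\rangle}r+\frac\sigma2\|d\|.$$

Hence $\|d\|\le E\le\varepsilon$.

Second, we show that the tests are passed in any round with

$$\omega\le\tfrac1{20}K^{-J-2}\min\{1,\varepsilon/R\}. \tag{3.2}$$

This condition implies $K\ge24\kappa$, so $\mu\le\eta/L^2$ and $\eta t\ge8r$. In Step 2 put $p=x-\bar x$ and $\nu=tu-p$. Firm nonexpansiveness of $P_C$ gives $\langle p,\nu\rangle\ge0$, so $\|p\|,\|\nu\|\le t$. Since $g-\bar g=F(x)-F(\bar x)+\nu/\mu$ and both points lie in $B(x^*,3R)$,

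$$t\langle g-\bar g,u\rangle\ge\eta\|p\|^2-L\|p\|\|\nu\|+\frac{\|\nu\|^2}\mu\ge\frac\eta2\big(\|p\|^2+\|\nu\|^2\big)\ge\frac{\eta t^2}4.$$

Thus $\langle g,u\rangle\ge\eta t/8$. Also $\|g\|\le r+Lt+t/\mu\le3LK^2t$. It follows that $\langle\hat g_m,u\rangle\ge K^{-3}$.

Each pass through the loop therefore multiplies $\det(I+S/\sigma^2)$ by

$$1+\hat g_m^\top(\sigma^2I+S)^{-1}\hat g_m\ge\frac{K^{-6}}{2\sigma^2}\ge K^{2J-7}.$$

After $m\le2n$ passes, the trace of $S$ is $m$, so this determinant is at most $(1+2/\sigma^2)^n\le K^{(2J+1)n}$. A pass numbered $m_0+1$ would contradict these bounds. So the loop ends with $\lambda_{\min}(S)\ge\sigma^2$.

Next, $\|w\|+r\le2Kr\le\eta R$, and Lemma 2.1 gives $\|g'-w\|\le2K\omega r\le\sigma r/2$. Hence $\|g'\|\le2Kr$ and $\|x'-\bar x\|\le3Kr/\eta$. As $t\le Kr/\eta$, we obtain $E\le20K^{J+2}\omega R\le\varepsilon$.

Finally, (3.2) holds for all $N\ge N^*$, where $N^*=O_J(\kappa\ln(2n\kappa)+\kappa\ln(1+R/\varepsilon))$. A round costs at most $m_0+4N$ evaluations. If $\lceil n/J\rceil\ge N^*$, one round suffices, and it costs $(1+O(1/J))n+O(1)$. Otherwise each round costs at most $(2J+4)N$, and the total is $O_J(N^*)$. $\square$

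### 3.3 Using the geometry of the feasible set

**Theorem 3.6** *Let $C$ lie in the unit $\ell_1$ ball of $\mathbb R^n$, and let $\varepsilon\le1$. There is a deterministic sound method that stops on every $F\in\mathcal F(C)$ after $O(\kappa\varepsilon^{-2}\ln(2n)\ln(2n\kappa/\varepsilon))$ evaluations.*

*Proof* Put $\tau=1/(2c_1\sqrt n)$. In each round measure the $m$ vectors of Theorem 2.5(i). Return $\bar x$ if $\rho(a_i)\le\tau$ and $h(a_i)\le\tau\varepsilon/2$ for all $i$.

In that case $d=x^*-\bar x$ has $\|d\|_1\le2$, so (2.2) gives $\|d\|\le\varepsilon/4+\|d\|/2+\varepsilon/4$. This proves soundness. Since $R\le2$, Lemma 2.2 shows that the test is passed for some $N=O(\kappa\ln(2n\kappa/\varepsilon))$. A round costs $O(mN)$ evaluations. $\square$

Call $x\in C$ a *point of continuity* of $C$ if every sequence in $C$ that converges weakly to $x$ converges strongly.

**Theorem 3.7** *Let $\mathcal H$ be separable and $\varepsilon>0$. There is a deterministic sound method that stops on every $F\in\mathcal F(C)$ whose solution is a point of continuity of $C$.*

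*Proof* Fix an orthonormal basis $(e_i)$. In the round with budget $N$, measure all $e_i$ with $i\le N$. Let $Z_N$ be the set of $y\in C$ with $\langle g,y-x\rangle\le0$ for all cuts $(x,g)$ obtained. Return $\bar x$ if $Z_N\subset B(\bar x,\varepsilon)$. This test needs no further evaluations, and it is sound because $x^*\in Z_N$.

Suppose that the method never stops. As $\bar x\to x^*$ and $Z_N$ is convex, for large $N$ there is $y_N\in Z_N$ with $\|y_N-x^*\|=\varepsilon/2$. Lemma 2.2 gives $\langle e_i,y_N-x^*\rangle\to0$ for every $i$. Thus $y_N\rightharpoonup x^*$, and $x^*$ is not a point of continuity. $\square$

## 4 Lower bounds

In this section, "condition number at most $\kappa$" refers to global Lipschitz and monotonicity constants.

### 4.1 Randomized methods

**Theorem 4.1** *There is an absolute constant $n_0$ with the following property. Let $\kappa\ge12$, $n\ge\max\{n_0,\kappa^{100}\}$, $\delta\le1/5$ and $C=\mathbb R^n$. For every $\delta$-sound method there is an affine operator, with condition number at most $\kappa$ and $\|x^*\|\le\varepsilon$, on which the method stops within $\kappa\ln n/200$ evaluations with probability less than $1/2$.*

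*Proof* Put $\beta=1/\kappa$ and $T=\lfloor\kappa\ln n/200\rfloor$. For large $n$ we have $T\le n^{0.02}$. We construct two random operators with distant solutions and show that $T$ evaluations cannot distinguish them. All $o(1)$ terms are uniform in $\kappa$ and in the method.

*Step 1: the two models.* Fix $b$ with $\|b\|=2\beta\varepsilon$, and let $F(x)=x-Mx-b$. Let $W$ be a symmetric matrix with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. Put $\Sigma=(1-5\beta)I+\frac\beta3W$. With probability $1-o(1)$ we have $\|W\|\le3$, and then $(1-6\beta)I\preceq\Sigma\preceq(1-4\beta)I$. On this event define the models as follows.

In model 0, $M=U\Sigma^{1/2}$, where $U$ is an independent uniformly random orthogonal matrix. Then $\|M\|\le1-2\beta$. So $F$ has condition number at most $\kappa$, and $\|x^*\|\le\varepsilon$.

In model 1, put $\gamma=n^{-2}$. Independently of $W$, draw $u$ uniformly among the unit vectors with $\langle u,b\rangle=4\gamma\varepsilon$. Draw $U$ uniformly among the orthogonal matrices that fix $u$. With $\Pi=I-uu^\top$, put

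$$M=U\big((1-\gamma)^2uu^\top+\Pi\Sigma\Pi\big)^{1/2}.$$

Then $\|M\|<1$, so $F\in\mathcal F(C)$. Since $M^\top u=(1-\gamma)u$, the solution has $\langle x^*,u\rangle=4\varepsilon$.

*Step 2: the observations.* Fix the random seed of the method and give it $b$. By linearity, we may assume that it asks for $Mv_1,\dots,Mv_T$ with adaptively chosen orthonormal $v_t$. Equivalently, at step $t$ it learns the last column of the Gram matrix $\Gamma_t$ of $Mv_1,\dots,Mv_t$, and then the last vector $z_t$ of their Gram–Schmidt orthonormalization. Let $\mathbb S_t$ be the unit sphere of $\{z_1,\dots,z_{t-1}\}^\perp$.

In model 0, $\Gamma_t=(1-5\beta)I+\frac\beta3W_t$, where $W_t=(\langle v_i,Wv_j\rangle)_{i,j\le t}$. Given the past and $W$, the vector $z_t$ is uniform on $\mathbb S_t$.

In model 1, put $p=(\langle v_i,u\rangle)_{i\le t}$ and $q=(\langle z_i,u\rangle)_{i\le t}$. Let $D$ be the lower triangular Cholesky factor of $I-pp^\top$. Then

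$$\Gamma_t=(1-\gamma)^2pp^\top+D\Big((1-5\beta)I+\frac\beta3W_t\Big)D^\top, \tag{4.1}$$

where $W_t$ is now formed with the orthonormalization of $\Pi v_1,\dots,\Pi v_t$. Because $\langle Mv_i,u\rangle=(1-\gamma)p_i$, the vector $q$ is determined by $\Gamma_t$ and $p$. If $\|W_t\|\le3$, then $\Gamma_t\succeq(1-6\beta)I$, and so

$$\|q\|^2=(1-\gamma)^2p^\top\Gamma_t^{-1}p\le e^{12\beta}\|p\|^2. \tag{4.2}$$

Given the past, $u$ and $W$, the vector $z_t$ is uniform on $\{z\in\mathbb S_t:\langle z,u\rangle=q_t\}$.

We use these rules to generate observations for every $W$, halting if $\|W_t\|>3$. This affects only the event $\|W\|>3$. By orthogonal invariance, in both models the last column of $W_t$ is independent of the past and of $u$, with law $\mathcal N(0,\frac1n\operatorname{diag}(1,\dots,1,2))$.

*Step 3: one step of model 1.* Let $E$ be the span of $b$ and the vectors $v_i,z_i$ produced so far, and put $u_E=P_Eu$. We condition on the observations together with $u_E$. Under this conditioning, $u-u_E$ is uniform on a sphere in $E^\perp$. This holds initially, and each operation below preserves it. Assume for now that, just before $z_t$ is drawn,

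$$\|u_E\|^2\le n^{-0.8},\qquad\|q\|^2\le n^{-0.8}. \tag{4.3}$$

(a) Adding $v_t$ to $E$ reveals at most one more coordinate of $u$. It increases $\|u_E\|^2$ by an amount $\Delta_t$ with conditional mean at most $2/n$.

(b) The law of the new Gram column depends on $u$ only through $p$, and $\|p\|\le\|u_E\|$. The Cholesky formulas give $D_{ij}-\delta_{ij}=O(|p_ip_j|)$, so $\|D-I\|=O(n^{-0.8})$. Suppose that $\|W_{t-1}\|\le3$. By (4.1), the new column differs from that of model 0 by a shift of norm $O(n^{-0.8})$ and by a factor $I+O(n^{-0.8})$ acting on its Gaussian part. That part has standard deviations of order $\beta/\sqrt n$. The Gaussian relative entropy formula and Pinsker's inequality bound the total variation distance by $O(\kappa n^{-0.3})$.

(c) For $z$ uniform on $\mathbb S_t$, the density of $\langle z,u\rangle$ given $u$ does not depend on the direction of $u-u_E$. So $(z_t,u)$ has the law of an independent pair $(z,u)$ conditioned on $\langle z,u\rangle=q_t$. Let

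$$f_k(s)=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}(1-s^2)^{(k-3)/2}$$

be the density of one coordinate of a uniform unit vector in $\mathbb R^k$. By Bayes' formula, the density of $z_t$ relative to the uniform law on $\mathbb S_t$ is

$$\frac{\sigma_1^{-1}f_{\dim E^\perp}\big((q_t-\langle z,u_E\rangle)/\sigma_1\big)}{\sigma_0^{-1}f_{n-t+1}(q_t/\sigma_0)}, \tag{4.4}$$

where $\sigma_1^2=(1-\|P_Ez\|^2)(1-\|u_E\|^2)$ and $\sigma_0^2=1-\sum_{i<t}q_i^2$.

Call $z$ *typical* if $\|P_Ez\|^2\le n^{-0.9}$. By Markov's inequality, a uniform $z$ is typical with probability $1-O(Tn^{-0.1})$. For typical $z$ we have $|\langle z,u_E\rangle|\le n^{-0.85}$ and $\sigma_0,\sigma_1=1-O(n^{-0.8})$. The squares of both arguments in (4.4) then equal $q_t^2+O(n^{-1.25})$, and both dimensions are $n-O(T)$. Hence (4.4) equals $1+O(n^{-0.25})$.

So the law of $z_t$ is within $O(Tn^{-0.1})$ of uniform in total variation. Adding a typical $z_t$ to $E$ increases $\|u_E\|^2$ by

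$$\frac{(q_t-\langle z_t,u_E\rangle)^2}{1-\|P_Ez_t\|^2}=q_t^2+O(n^{-1.25}). \tag{4.5}$$

*Step 4: the hidden direction emerges slowly.* Declare failure as soon as $\|W_t\|>3$, or $\sum_i\Delta_i>\frac12n^{-0.9}$, or some $z_t$ is not typical. Let $s_t$ be the value of $\|u_E\|^2$ just after $v_t$ is added. The initial value of $\|u_E\|^2$ is at most $1/n$. Before failure, $s_1\le n^{-0.9}$, and (4.5) and (4.2) give

$$s_{t+1}\le n^{-0.9}+\sum_{i\le t}q_i^2\le n^{-0.9}+e^{12\beta}s_t.$$

Thus $e^{12\beta}s_t\le Te^{12\beta T}n^{-0.9}\le n^{-0.82}$. Together with (4.2), this proves (4.3) by induction up to the first failure.

By (a), (c) and Markov's inequality, failure has probability $o(1)+O(T^2n^{-0.1})=o(1)$. Couple the two models step by step, using (b) and (c). Their observations then agree except with probability $o(1)+O(T\kappa n^{-0.3}+T^2n^{-0.1})=o(1)$.

*Step 5: conclusion.* Average over the seed. Let $A$ be the event that the method stops within $T$ evaluations and returns a point of norm at most $2\varepsilon$. In model 1 this is an error. So $A$ has probability at most $\delta+o(1)$ in both models.

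In model 0, any output of norm above $2\varepsilon$ is also an error. The method therefore stops within $T$ evaluations with probability at most $2\delta+o(1)<1/2$. Some realization of model 0 has the required properties. $\square$

### 4.2 Methods that never fail

**Theorem 4.2** *Let $C=\mathbb R^n$. On every $F\in\mathcal F(C)$, a sound method almost surely does not stop within $n$ evaluations unless it queries $x^*$. For some $F$ with condition number at most $2$, it almost surely does not stop within $n$ evaluations.*

*Proof* Suppose that it stops after queries $y_1,\dots,y_m\ne x^*$, with $m\le n$. There is $d\ne0$ with $\langle F(y_i),d\rangle\le0$ for all $i$. The open set

$$\{y:\langle F(y_i),y_i-y\rangle>0\text{ for all }i\}$$

contains the ray $x^*+\mathbb R_+d$. It therefore contains a rational point $y$ with $\|y-x^*\|>2\varepsilon$. For some integer $j$, all queries lie in

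$$K_{y,j}=\{x:\|x\|\le j,\ \langle F(x),x-y\rangle\ge1/j\}.$$

By Lemma 2.3, each of these countably many events has probability zero. The second claim follows from Lemma 2.4. $\square$

The next proof answers the queries adversarially, in the manner of Nemirovski and Yudin [11].

**Theorem 4.3** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\kappa\ge4$, $\varepsilon\le\varepsilon_0$ and $n\ge(\kappa/\varepsilon)^{100}$, and let $C$ be the unit $\ell_1$ ball of $\mathbb R^n$. Every deterministic sound method needs more than $c\kappa\varepsilon^{-2}\ln^2n$ evaluations on some operator with condition number at most $\kappa$.*

*Proof* Put $T=\lfloor c\kappa\varepsilon^{-2}\ln^2n\rfloor$ and $q=1-2/\kappa$. For small $\varepsilon_0$, the dimension is large and $T\le n^{0.03}$. Write $x=(\xi,x')\in\mathbb R\times\mathbb R^{n-1}$, and let

$$F(x)=(\varphi_\theta(\xi),\ x'-Mx').$$

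First we build $M$. Orthonormalize the components $x'$ of the first $T$ queries as they arrive. Pad the list at the end, if necessary, to obtain $v_1,\dots,v_T$. When $v_t$ appears, choose an unused coordinate $j_t$ with $\sum_{i\le t}v_i(j_t)^2\le2T/n$, which exists by averaging. Set $Mv_t=qe_{j_t}$, and finally let $M$ vanish on the orthogonal complement of the $v_t$.

Then $\|M\|\le q$, so $F$ has condition number at most $\kappa$, and $x^*=(\theta,0)$. As in Lemma 2.4, only countably many queries are possible as $\theta$ varies. Choose $\theta$ so that $x^*$ is not queried.

Second, consider the $T\times T$ matrix $X_{ti}=v_t(j_i)$. It has norm at most $1$, and its part with $t\le i$ has norm at most $T\sqrt{2/n}\le n^{-0.4}$. Removing that part and rescaling gives a strictly triangular matrix $Y$ with $\|Y\|\le1$ and $\|X-Y\|\le2n^{-0.4}$.

The matrix $G=(qI-Y)(I-qY)^{-1}$ has determinant $q^T$. Its norm is at most $1$, because

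$$\|(I-qY)v\|^2-\|(qI-Y)v\|^2=(1-q^2)(\|v\|^2-\|Yv\|^2)\ge0.$$

So the number $k$ of its singular values below $n^{-0.1}$ satisfies $n^{-0.1k}\ge q^T$. Hence

$$k\le\frac{40T}{\kappa\ln n}\le40c\,\varepsilon^{-2}\ln n.$$

Since $qI-Y=G(I-qY)$, all but $k$ singular values of $qI-X$ are at least $2n^{-0.1}/\kappa-2n^{-0.4}\ge n^{-0.11}$.

Third, we find a distant point that the answers do not exclude. Let $Q$ be the set of coordinates $j\notin\{j_1,\dots,j_T\}$ with $\sum_tv_t(j)^2\le4T/n$. Then $|Q|\ge n/2$. For $s$ supported on $Q$, the vector $Vs=(\langle v_t,s\rangle)_{t\le T}$ has norm at most $2\sqrt{T/n}\,\|s\|_1$.

Require $Vs$ to be orthogonal to the $k$ exceptional left singular vectors of $qI-X$. For small $c$ and $\varepsilon_0$, Theorem 2.5(ii) gives such an $s$ with $\|s\|_1=1/3$ and $\|s\|>2\varepsilon$. The equation $(qI-X)\alpha=Vs$ then has a solution with

$$\|\alpha\|_1\le\sqrt T\,n^{0.11}\|Vs\|\le1/3.$$

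Put $y'=s+\sum_t\alpha_te_{j_t}$ and $y=(\theta,y')$. Then $y\in C$ and $\|y-x^*\|>2\varepsilon$. Moreover $y'$ is orthogonal to every $v_t-Mv_t$. So each query $x$ satisfies

$$\langle F(x),x-y\rangle=\langle F(x),x-x^*\rangle>0.$$

By Lemma 2.3, the method cannot have stopped. $\square$

### 4.3 Hilbert spaces

**Theorem 4.4** *Let $\mathcal H$ be separable and $F\in\mathcal F(C)$. Suppose that $y_k\in C$, $y_k\rightharpoonup x^*$ and $\|y_k-x^*\|>2\varepsilon$. Then a $\delta$-sound method stops without querying $x^*$ with probability at most $2\delta$.*

*Proof* Let $\pi$ be this probability and let $\gamma>0$. Finite Borel measures on the Polish space $C\setminus\{x^*\}$ are tight. So there is a compact set $K\subset C\setminus\{x^*\}$ such that, with probability at least $\pi-\gamma$, the method stops with all its queries in $K$.

On $K$ we have $\langle F(x),x-x^*\rangle\ge\eta\operatorname{dist}(x^*,K)^2>0$. Since $F(K)$ is compact, $\langle F(x),y_k-x^*\rangle\to0$ uniformly on $K$. Lemma 2.3 applies with $y=y_k$ for large $k$, and gives $\pi-\gamma\le2\delta$. $\square$

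**Corollary 4.5** *Let $\mathcal H$ be separable and $0\le\delta<1/2$. The following are equivalent.*

(i) *For each $\varepsilon>0$, some $\delta$-sound method stops almost surely on every $F\in\mathcal F(C)$.*

(ii) *The set $C$ is boundedly compact, that is, its closed bounded subsets are compact.*

*Proof* Under (ii) every point of $C$ is a point of continuity, and Theorem 3.7 applies.

If (ii) fails, there are $\varepsilon>0$ and $y_k\in C$ with $y_k\rightharpoonup x^\circ\in C$ and $\|y_k-x^\circ\|\ge4\varepsilon$. Apply Lemma 2.4 with $z=y_1$. The solution $x^*=(1-\theta)x^\circ+\theta z$ is almost surely never queried. The points $(1-\theta)y_k+\theta z$ converge weakly to $x^*$ and stay at distance at least $8\varepsilon/3$ from it. By Theorem 4.4, the method stops with probability at most $2\delta<1$. $\square$

## 5 Conclusions

In finite dimensions, the problem constants can be removed from the stopping rule as well as from the step sizes. In the ranges stated above, the worst-case price in $\mathbb R^n$ is of order $\kappa\ln n$ when a fixed small failure probability is accepted, and about $n$ when it is not. In infinite dimensions the two tasks separate. Self-adaptive methods converge on every closed convex set, but in a separable space they can certify all problems only on boundedly compact sets.

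We have not shown that the dependence on $\delta$ in Theorem 3.3 is optimal, and Theorem 4.3 covers deterministic methods only. The exponent $100$ in the dimension requirements was not optimized. The inclusion test in Theorem 3.7 may be computationally expensive, and rounding errors have not been considered.
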